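# The Error Coding Method and Bayes Optimality: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error coding method solves a $k$ class problem by training one binary classifier for each column of a coding matrix. Suppose that the rows of the matrix are distinct, that the binary classifiers return exact probabilities, and that decoding uses L1 distance. A theorem of James and Hastie says that the method then always finds a most probable class if and only if the rows are equidistant. We give a short proof. Its main step is that one explicit probability vector, with its entries suitably placed, defeats every matrix with $B$ columns whose rows are not equidistant. The proof takes no limit and holds for every rule for breaking ties.

## 1 Introduction

A *plug-in classification technique* (PICT), in the language of James and Hastie (1998), builds a new classifier out of a given *Base Classifier*. Their main example is the error correcting output code (ECOC) method of Dietterich and Bakiri (1995). For $k\ge 2$ classes it runs as follows.

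- Fix a $k$ by $B$ matrix $Z$ of zeros and ones. Row $i$ is the code word of class $i$.
- For each column $j$, relabel class $i$ as $Z_{ij}$ and fit the Base Classifier to the resulting two class data.
- At a test point $X$, let $\hat p_j\in[0,1]$ be the probability that the $j$th fit gives to the label one.
- Choose a class $i$ that minimizes $L_i=\sum_{j=1}^B|\hat p_j-Z_{ij}|$.

James and Hastie ask when perfect binary classifiers combine to give a perfect $k$ class classifier. Their Theorem 1, which we take as the main theorem of their paper, answers that for distinct code words this happens exactly when the code words are equidistant. It is the starting point of their case for random matrices over designed ones.

Their paper states the theorem without proof. The simplest proof we know of is that of Kumoi (2026, Proposition 1), who puts all the probability on three classes and approaches a tie between two of them from both sides. We keep the idea of using three classes, but replace the limit by one evaluation at an explicit point. A related result is due to Gneiting (2017): under suitable assumptions on the loss, only zero-one loss always makes the most probable class the best decision. We use none of these results.

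Section 2.1 contains the whole proof. Section 2.2 recovers the companion results for random matrices, and Section 3 compares our proof with Kumoi's.

## 2 Bayes Optimality and the Coding Matrix

Let $G$ be the class of the test point and put $q_i=P(G=i\mid X)$. A *Bayes Class* is a class that maximizes $q_i$. As in James and Hastie (1998), using the Bayes Classifier as the Base Classifier means that each column returns its exact probability,

$$\hat p_j=P(Z_{Gj}=1\mid X)=\sum_{l=1}^k q_lZ_{lj}.$$

We write $d_{il}$ for the Hamming distance between rows $i$ and $l$, that is, the number of $j$ with $Z_{ij}\ne Z_{lj}$. It is an integer between $0$ and $B$. The rows are *equidistant* if $d_{il}$ has the same value for all $i\neq l$.

### 2.1 A Fixed Matrix

**Definition 1** *The ECOC PICT with matrix $Z$ is Bayes Optimal if, given exact column probabilities, it chooses a Bayes Class for every probability vector $\boldsymbol q$.*

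The definition leaves the treatment of ties open. Parts (a) and (b) below show that this makes no difference. Distinctness of the rows is part of the original setting, where each class has its own code word.

**Theorem 1 (James and Hastie)** *Let $Z$ have distinct rows. Then the ECOC PICT is Bayes Optimal if and only if the rows are equidistant. More precisely, with exact column probabilities:*

*(a) If the rows are equidistant then, for every $\boldsymbol q$, the classes minimizing $L_i$ are exactly the Bayes Classes.*

*(b) If they are not, there is a $\boldsymbol q$, with nonzero entries proportional to $B+1,\ B+2,\ B+1$, whose unique Bayes Class does not minimize $L_i$.*

**Proof.** Whether $Z_{ij}$ is zero or one, $|\hat p_j-Z_{ij}|=P(Z_{Gj}\ne Z_{ij}\mid X)$. Summing over $j$ gives

$$L_i=E(d_{iG}\mid X)=\sum_{l=1}^k q_l\,d_{il}.\tag{1}$$

(a) If the common distance is $d>0$, then (1) reads $L_i=d(1-q_i)$.

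(b) Some row lies at unequal distances from two other rows. Otherwise each row $i$ would have a single distance $r_i$ to the rest, and $r_i=d_{il}=r_l$ would make the rows equidistant. So take distinct classes $a,b,c$ with $d_{bc}\ge d_{ac}+1$, and set

$$(q_a,\,q_b,\,q_c)=\frac{(B+1,\ B+2,\ B+1)}{3B+4},$$

with all other entries zero. The only Bayes Class is $b$. But by (1),

$$(3B+4)(L_b-L_a)=(B+1)(d_{bc}-d_{ac})-d_{ab}\ \ge\ (B+1)-B\ >\ 0.\tag{2}$$

So $b$ does not minimize $L_i$. $\square$

One can read (2) as a count of votes. Class $b$ has one more vote than class $a$, which gains it at most $B$ in total distance. Each of the $B+1$ votes for $c$ costs it at least one.

The following table shows the construction for three classes and $B=2$. The column probabilities are $\hat p_1=0.4$ and $\hat p_2=0.7$. The method chooses $a$ although the Bayes Class is $b$.

| Class | Code word | $q_i$ | $L_i$ |
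|---|---|---|---|
| $a$ | 0 1 | 0.3 | **0.7** |
| $b$ | 1 1 | **0.4** | 0.9 |
| $c$ | 0 0 | 0.3 | 1.1 |

### 2.2 A Random Matrix

James and Hastie set Theorem 1 against their Theorems 2 to 4 and Corollary 1, which show that a random matrix is Bayes Optimal in the limit. We prove these as well, so that both sides of their comparison are available in one place. The tail bound is the standard argument of Chernoff (1952) and Hoeffding (1963), and we claim no novelty for it.

Fix the test point $X$. Let the entries of $Z$ be independent fair bits, independent of the training set $\mathcal T$, with columns added one at a time as $B$ grows. The same Base Classifier is fitted separately to each column. Thus, given $\mathcal T$, the pairs (column $j$, $\hat p_j$) are independent and identically distributed. Put

$$\mu_i=E\big(1-2|\hat p_1-Z_{i1}|\ \big|\ \mathcal T\big)=1-\tfrac2B\,E(L_i\mid\mathcal T).$$

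**Theorem 2 (James and Hastie)** *In this setting, let $A_B$ be the event that some class minimizing $L_i$ fails to maximize $\mu_i$.*

*(a) There is an $m>0$, depending on $X$ and $\mathcal T$ but not on $B$, such that $P(A_B\mid\mathcal T)\le(k-1)e^{-mB}$. Almost surely $A_B$ occurs for only finitely many $B$.*

*(b) If $E(\hat p_j\mid Z)=\sum_l q_lZ_{lj}$ for all $j$, then $E_{\mathcal T}\,\mu_i=q_i$. With exact column probabilities $\mu_i=q_i$, so almost surely the method chooses a Bayes Class at $X$ for all large $B$.*

**Proof.** (a) Condition on $\mathcal T$. Let $b$ maximize $\mu_i$, let $a$ be a class that does not, and put $\delta=(\mu_b-\mu_a)/2\in(0,1]$. If there is no such $a$, then $A_B$ is empty. The variables

$$W_j=|\hat p_j-Z_{aj}|-|\hat p_j-Z_{bj}|$$

are independent, lie in $[-1,1]$, have mean $\delta$ and sum to $L_a-L_b$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$P(L_a\le L_b)\le\prod_{j=1}^B E\,e^{-\delta W_j/2}\le\Big(1-\frac{\delta^2}2+\frac{\delta^2}4\Big)^B\le e^{-B\delta^2/4}.$$

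Sum over the at most $k-1$ choices of $a$, and let $m$ be the smallest of the values $\delta^2/4$. The bound is summable in $B$, so the Borel–Cantelli lemma gives the second claim.

(b) For fixed $Z$, the quantity $|\hat p_j-Z_{ij}|$ is either $\hat p_j$ or $1-\hat p_j$. Hence (1) holds on average: $E(L_i\mid Z)=\sum_l q_ld_{il}$. Now $E\,d_{il}=B/2$ for $l\ne i$, so $E\,L_i=B(1-q_i)/2$ and $E_{\mathcal T}\,\mu_i=q_i$. With exact column probabilities $\mu_i$ does not depend on $\mathcal T$, so it equals $q_i$ and (a) applies. $\square$

Part (b) repeats the calculation in Theorem 1(a), because the rows of a random matrix are equidistant in expectation.

## 3 Why is the proof simpler?

We first describe what has been removed from the earlier proof of Theorem 1. We then show that the two main features of our test point are needed.

### 3.1 The Earlier Proof

Kumoi (2026) fixes two classes $a$ and $b$ and restricts attention to the columns that separate them. One lemma splits the vote of each such column into a margin and a bias. A second lemma sums the biases. In our notation the outcome is

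$$L_a-L_b=d_{ab}(q_b-q_a)-\sum_{l\ne a,b}q_l\,(d_{bl}-d_{al}).\tag{3}$$

He then takes the family $q_b=(1-t)/2+\varepsilon$, $q_a=(1-t)/2-\varepsilon$, $q_c=t$. He determines the sign of (3) for each sign of $\varepsilon$ and lets $\varepsilon\to0$ to obtain $d_{ac}=d_{bc}$. Finally he joins any two pairs of classes by a chain of overlapping pairs.

Our proof differs in three respects.

1. **There is no limit.** Our test point belongs to Kumoi's family, but the rest of the family is not needed. Distances are integers no larger than $B$, so the three probabilities can be written down from $B$ alone. The two parameters, the two sign cases and the limit are replaced by the single line (2).

2. **There are no preliminary lemmas.** Formula (1), which James and Hastie state in an equivalent form, is immediate once $|\hat p_j-Z_{ij}|$ is read as a probability. Kumoi has a further use for his lemmas in the study of another decoder, but this theorem does not need them.

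3. **Only the winning class is used.** As written, Kumoi's necessity argument assumes that the method orders every pair of classes correctly, whereas Definition 1 concerns only the winner. His argument covers Definition 1 after the further step of restricting $t$, say to $t<1/3$. At our test point the Bayes Class is unique and loses strictly, so no such step is required.

The earlier proof is already short, and the saving is correspondingly modest in length. The thesis of James (1998) also treats the ECOC PICT. We have not been able to consult it, so this comparison does not extend to it.

### 3.2 Would a simpler test point work?

The test point in Theorem 1(b) involves three classes, and its Bayes Class leads by only $1/(3B+4)$. One might hope to manage with two classes, or with a lead that does not depend on $B$. The next result rules out both for any test point at which the Bayes Class loses strictly. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between different rows.

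**Theorem 3** *Suppose the rows are distinct and the column probabilities are exact. If $b$ is a Bayes Class and $L_a<L_b$, then*

$$q_b<\frac12\qquad\text{and}\qquad q_b-q_a<\frac{d_{\max}-d_{\min}}{d_{\min}}.$$

**Proof.** Subtracting two instances of (1) gives (3), and therefore

$$d_{ab}(q_b-q_a)<\sum_{l\ne a,b}q_l\,(d_{bl}-d_{al}).$$

By the triangle inequality $d_{bl}-d_{al}\le d_{ab}$. Dividing by $d_{ab}>0$ gives $q_b-q_a<1-q_a-q_b$, which is the first claim. For the second, the left side of the display is at least $d_{\min}(q_b-q_a)$ and the right side is at most $d_{\max}-d_{\min}$. $\square$

The first inequality is the familiar majority property of medians in a metric space. It forces at least three classes to have positive probability.

To use the second, fix $k\ge3$, place $s\geq 1$ copies of the $k$ by $k$ identity matrix side by side, and repeat the first column once more. Then $B=ks+1$, $d_{\min}=2s$ and $d_{\max}=2s+1$. The rows are not equidistant, yet a Bayes Class can lose strictly only to a class that it leads by less than

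$$\frac1{2s}=\frac{k}{2(B-1)}.$$

So for fixed $k$, the order $1/B$ of the lead in Theorem 1(b) cannot be improved in general.

## 4 Conclusion

With exact column probabilities, the ECOC PICT chooses the code word with the smallest expected Hamming distance from the true one. If the code words are distinct and equidistant, this is the Bayes rule. If they are not equidistant, three classes with weights $B+1$, $B+2$ and $B+1$ make the method choose wrongly. These two calculations prove the theorem of James and Hastie under every convention for ties.

## References

Chernoff, H. (1952) A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations, Annals of Mathematical Statistics 23, 493-507

Dietterich, T.G. and Bakiri, G. (1995) Solving Multiclass Learning Problems via Error-Correcting Output Codes, Journal of Artificial Intelligence Research 2, 263-286

Gneiting, T. (2017) When Is the Mode Functional the Bayes Classifier?, arXiv:1704.08979

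Hoeffding, W. (1963) Probability Inequalities for Sums of Bounded Random Variables, Journal of the American Statistical Association 58, 13-30

James, G. (1998) Majority Vote Classifiers: Theory and Applications, Ph.D. thesis, Department of Statistics, Stanford University

James, G. and Hastie, T. (1998) The Error Coding Method and PICTs, Journal of Computational and Graphical Statistics 7, 377-387 (we refer to the version dated March 29, 1998)

Kumoi, G. (2026) When Is Product Decoding of ECOC MAP-Consistent? Pair Structure and the $n$-vs-Rest Codes, arXiv:2611.33044
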